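\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\Sp{\mathbb{S}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\TV{\mathrm{TV}}
\DeclareMathOperator{\Trop}{Trop}

\title{On the Limits of Sparsity in Overparametrised Shallow Networks with Homogeneous Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide shallow ReLU network that fits a finite dataset with least variation norm has only finitely many neurons. This theorem of de Dios and Bruna applies to every minimiser, and its known proofs rely on the activation being piecewise linear.

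We determine exactly how far it extends among positively homogeneous activations of degree $p\ge1$, such as $\max(0,t)^p$. It holds for all datasets if and only if $p<2$ or $p$ is irrational. For each rational $p=r/s\ge2$ we construct $2r+1$ inputs in $\R^{2s}$, and an open set of labels, for which a minimiser spreads its mass along a closed curve of neurons. For every other $p$ we show that a single set of $2^{O(n^2)}$ neurons supports all minimisers on $n$ datapoints. The construction uses sharp hypercontractivity on the cycle, and the irrational case uses differential algebra and tropical geometry.
\end{abstract}

\section{Introduction}

Letting the width of a shallow network tend to infinity turns training into a convex problem over measures. The solutions of that problem describe actual networks only when they are finite sums of point masses. Representer theorems provide one such solution for any continuous activation on a compact parameter set. They do not rule out other solutions with infinite support, and an optimisation algorithm need not choose the sparse one.

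For the ReLU, de Dios and Bruna \cite{dDB20} removed this concern: on a finite dataset, \emph{all} minimisers of the variation norm have finite support. Their abstract announces this under mild assumptions on the activation. Their proof merges any two neurons of equal sign that are active on the same datapoints, a step that needs the activation to be linear on each half-line. It was left unclear whether the conclusion needs this too.

We answer the question for all positively homogeneous activations of degree $p\geq 1$. These include the rectified powers $(t)_+^p$, which are the standard smoother relatives of the ReLU in the theory of variation-norm spaces \cite{Bac17,PN21}. The answer depends on the arithmetic of the degree:
\begin{center}
\emph{all minimisers have finite support on all datasets $\iff$ $p<2$ or $p\notin\Q$.}
\end{center}
Thus the theorem is true for $p=3/2$, $\sqrt5$ and $\pi$, and false for $p=5/2$, $3$ and $22/7$. The counterexamples (Theorem \ref{thm:example}) already work for constant labels, and they produce optimal predictors that no finite network represents. The matching positive result (Theorem \ref{thm:finite}) shows that there is no counterexample in any other degree. Both behaviours are dense in $[2,\infty)$, so neither the smoothness nor the convexity of the activation decides between them.

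\paragraph{Related Work:} The existence of one finitely supported minimiser for rectified powers is known \cite{Bac17,PN21}. The results we know about all minimisers of this problem concern degree one. Besides \cite{dDB20}, they include descriptions of the optimal set through convex reformulations \cite{WLP22,MP23} and a recent proof by dual certificates \cite{DBC26}, whose decomposition into faces we follow. A related finiteness result for ReLU networks trained by SGD appears in \cite{LJM26}. Failure for even integers $p$ is to be expected, because $\|\theta\|^p$ is then a sum of $p$-th powers of linear forms. For $\sigma(t)=t^2$ it is the familiar non-uniqueness of the decomposition of a positive semidefinite matrix into rank-one terms. We know of no earlier result in either direction for non-integer $p$.

Ax's functional transcendence theorem \cite{Ax71} was recently used to prove that Gaussian mixtures have finitely many critical points \cite{AR26,Oku26}, an idea that \cite{Oku26} credits to Wang. We borrow a lemma from Ax's proof, but our contradiction comes from the symmetry of a Gram kernel and not from a count of transcendence degrees. Tropical methods were applied to equations with real exponents in \cite{Gal23}, to prove that solutions exist. Counting isolated maxima by perturbation and Khovanskii's bound follows \cite{AEH20}. The hypercontractive inequality in our construction is due to Weissler \cite{Wei80} on the circle and to Yao \cite{Yao26} on the finite cycles that we use.

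\section{Preliminaries}

\subsection{Homogeneous Activations and the Variation Norm}

Every nonzero positively homogeneous activation of degree $p\ge 1$ has the form
\[
\sigma(t)=\alpha\,(t)_+^p+\beta\,(-t)_+^p ,\qquad (\alpha,\beta)\neq(0,0).
\]
We write $q=p-1$ throughout. For $x\in\R^d$ let $\tilde x=(x,1)$. A signed Radon measure $\nu$ on the unit sphere $\Sp^d\subset\R^{d+1}$ defines the network
\[
f_\nu(x)=\int_{\Sp^d}\sigma(\langle\theta,\tilde x\rangle)\,d\nu(\theta),
\]
at cost $\|\nu\|_{\TV}$. In the lifted notation of \cite{dDB20}, this charges the neuron $c\,\sigma(\langle\theta,\tilde x\rangle)$ the potential $|c|\,\|\theta\|^p$. After reflecting the sphere and multiplying $\nu$ by a constant, we may and do assume $\alpha=1\ge|\beta|$. Then $|\sigma(t)|\le|t|^p$ for all $t$, and $\sigma(t)=t^p$ for $t\ge0$.

\subsection{Empirical Risk Minimisation and Dual Certificates}

Given data $(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, we study the interpolation problem
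\begin{equation}\label{eq:P}
\min_\nu\ \|\nu\|_{\TV}\quad\text{s.t.}\quad f_\nu(x_i)=y_i\ \text{ for } i=1,\dots,n,
\end{equation}
and, for $\lambda>0$, its penalised form
\begin{equation}\label{eq:pen}
\min_\nu\ \frac1n\sum_{i=1}^n|f_\nu(x_i)-y_i|^2+\lambda\|\nu\|_{\TV}.
\end{equation}

\begin{defn}
An activation is \emph{sparsifying} if, for every dimension and every finite dataset, every solution of \eqref{eq:P} has finite support.
\end{defn}

A \emph{certificate} is a function $g(\theta)=\sum_i\xi_i\,\sigma(\langle\theta,\tilde x_i\rangle)$, with $\xi\in\R^n$, such that $|g|\le1$ on $\Sp^d$. Level sets of $g$ are always taken in $\Sp^d$. The next lemma is standard. Its proof, like all those not given in the main text, is in Appendix \ref{app}.

\begin{lemma}\label{lem:dual}
(a) If $g$ is a certificate, then every nonnegative measure supported in $\{g=1\}$ solves \eqref{eq:P} for the labels that it produces.

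(b) If \eqref{eq:P} is feasible, then there is a certificate $g$ such that all its solutions are supported in $\{|g|=1\}$.
\end{lemma}

\section{Rational degrees $p\ge2$ admit minimisers with infinite support}\label{sec:example}

\begin{thm}\label{thm:example}
Let $p=r/s\ge2$ with $r,s$ positive integers, and put $n=2r+1$ and $d=2s$. There are inputs $x_1,\dots,x_n\in\R^d$, a closed analytic curve $\Gamma\subset\Sp^d$, and an open set $Y\subset\R^n$ containing $(1,\dots,1)$, such that the following hold for all $y\in Y$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:P} has a solution $\nu$ that has no atoms and whose support is $\Gamma$.
\item[(ii)] For every $m\ge n$ it has a solution with exactly $m$ neurons.
\item[(iii)] If $\sigma(t)=(t)_+^p$ and $y=(1,\dots,1)$, then no finite network with activation $\sigma$ agrees on $\R^d$ with the function $f_\nu$ from (i).
\end{enumerate}
\end{thm}

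The inputs will be equally spaced points on a weighted trigonometric moment curve. When $s=1$ they are the vertices of a regular polygon. The proof has two steps. We first choose the weights of the curve so that a whole circle of neurons is critical for a candidate certificate. We then show that these critical points are global maxima.

\paragraph{A circle of critical neurons:}
Put $k=r-s$, so that $q=k/s$ and $k\geq s$. Let $\T_m$ be the space of real trigonometric polynomials $h(t)=\sum_{|j|\le m}\hat h(j)e^{\mathrm ijt}$. Let $\E_n$ denote the average over the nodes $t_i=2\pi i/n$, and set $\|h\|_p=(\E_n|h|^p)^{1/p}$. Evaluation at the nodes identifies $\T_r$ with $\R^n$, and
\begin{equation}\label{eq:quad}
\E_n h=\hat h(0)\qquad\text{for all }h\in\T_{2r}.
\end{equation}
For $0\le\delta<1$ consider the positive function $u_{\delta,\phi}(t)=1+\delta\cos(t-\phi)$. For $0\le j\le m$, the $j$-th Fourier coefficient of $u_{\delta,\phi}^m$ is $e^{-\mathrm ij\phi}(\delta/2)^jP_{m,j}(\delta^2)$, where
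\[
P_{m,j}(\rho)=\sum_{l\ge0}\binom m{j+2l}\binom{j+2l}{l}\Big(\frac\rho4\Big)^l .
\]
These polynomials are positive for $\rho\ge0$. For $0\le j\le s$ and $h\in\T_s$ define
\begin{equation}\label{eq:J}
\gamma_j(\rho)=P_{r,0}(\rho)^{2/p-1}\,\frac{P_{k,j}(\rho)}{P_{s,j}(\rho)},
\qquad
J_\rho(h)=\sum_{|j|\le s}\gamma_{|j|}(\rho)\,|\hat h(j)|^2-\|h\|_p^2 .
\end{equation}
Rationality enters through the next lemma. It uses that $u^s$ and its $q$-th power $u^k$ are \emph{both} trigonometric polynomials, so that finitely many nodes integrate them exactly.

\begin{lemma}\label{lem:critical}
For all $0\le\delta<1$ and all $\phi$, the function $J_{\delta^2}:\T_s\to\R$ and its differential vanish at $u_{\delta,\phi}^s$.
\end{lemma}

\paragraph{From critical points to global maxima:}
At $\rho=0$ the circle collapses to the constant function, and the weights are $\gamma_j(0)=\binom kj/\binom sj\ge q^j$. The numbers $q^{j}$ are exactly the weights in the sharp hypercontractive inequality on the cycle, which leads to the following.

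\begin{lemma}\label{lem:hyper}
If $p>2$, then $J_0\ge0$ on $\T_s$, with equality only at the constant functions.
\end{lemma}

This controls $J_\rho$ away from the constants when $\rho$ is small. Near the constants, the Hessian of $J_0$ vanishes on the first harmonics, and the sign is decided at fourth order. It turns out to be the favourable one.

\begin{prop}\label{prop:global}
For every $p=r/s\ge2$ and all sufficiently small $\rho>0$, we have $J_\rho\ge0$ on $\T_s$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Fix $\delta\in(0,1)$ such that Proposition \ref{prop:global} applies to $\rho=\delta^2$, and write $\gamma_j=\gamma_j(\rho)$. Take $x_i=x(t_i)$, where
\[
x(t)=\Big(\sqrt{2\gamma_0/\gamma_j}\,\cos jt,\ \sqrt{2\gamma_0/\gamma_j}\,\sin jt\Big)_{j=1}^s\in\R^{2s}.
\]
The map sending $\theta$ to $h_\theta(t)=\langle\theta,\tilde x(t)\rangle$ is a linear isomorphism from $\R^{d+1}$ to $\T_s$, and
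\[
J_\rho(h_\theta)=\gamma_0\|\theta\|^2-\|h_\theta\|_p^2 .
\]
By Proposition \ref{prop:global} and the bound $|\sigma(t)|\le|t|^p$, the function $g(\theta)=\gamma_0^{-p/2}\,\E_n\,\sigma(h_\theta)$ is a certificate.

Let $\theta_\phi$ be the unit vector for which $h_{\theta_\phi}=\kappa\,u_{\delta,\phi}^s$ with $\kappa>0$. The constant $\kappa$ does not depend on $\phi$. Since the first Fourier coefficient of $u^s_{\delta,0}$ is nonzero, $\phi\mapsto\theta_\phi$ embeds the circle in $\Sp^d$. Call its image $\Gamma$. Lemma \ref{lem:critical} and the positivity of $u_{\delta,\phi}$ give $g=1$ on $\Gamma$.

For $\chi\in\T_r$, let $\nu_\chi$ be the image of $\chi(\phi)\,d\phi/2\pi$ under this embedding. It produces the labels
\begin{equation}\label{eq:labels}
y_i=\frac{\kappa^p}{2\pi}\int_0^{2\pi}\big(1+\delta\cos(t_i-\phi)\big)^r\chi(\phi)\,d\phi .
\end{equation}
All Fourier coefficients of $u_{\delta,0}^r$ of order at most $r$ are nonzero, so $\chi\mapsto y$ is an isomorphism from $\T_r$ to $\R^n$. Let $Y$ be the image of the set of strictly positive $\chi$. It is open, and a constant $\chi$ gives $y=(1,\dots,1)$. Lemma \ref{lem:dual}(a) now proves (i).

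The integrand in \eqref{eq:labels} has degree at most $2r$ in $\phi$. Its mean therefore equals its average over $m>2r$ equally spaced angles, which proves (ii). Part (iii) is proved in the appendix.
\end{proof}

All neurons of $\Gamma$ are active on all datapoints. The whole curve thus lies in a single cell of the hyperplane arrangement, a region in which the ReLU allows only one optimal neuron of each sign.

\section{Minimisers in all other degrees have finite support}\label{sec:finite}

\begin{thm}\label{thm:finite}
Suppose that $1\le p<2$, or that $p>1$ is irrational. For any $n$ datapoints in any dimension, there is a set of at most
\[
2\cdot3^n\cdot2^{n(2n-1)}(n+1)^{2n}
\]
points of $\Sp^d$ that contains the support of every solution of \eqref{eq:P}.
\end{thm}

We derive an equation satisfied by the maximisers of a certificate, show that its solutions are isolated, and then count them.

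\paragraph{A fixed-point equation on each face:}
Fix a certificate $g$. Prescribing the sign $\varsigma_i\in\{-1,0,1\}$ of each $\langle\theta,\tilde x_i\rangle$ divides $\R^{d+1}$ into at most $3^n$ \emph{faces}. A face $C$ is open in the subspace $H$ orthogonal to all $\tilde x_i$ with $\varsigma_i=0$. Let $z_1,\dots,z_m$, with $m\le n$, be the projections onto $H$ of the vectors $\varsigma_i\tilde x_i$ with $\varsigma_i\ne0$. Then
\[
C=\{\theta\in H:\langle\theta,z_i\rangle>0\text{ for all }i\},\qquad
g(\theta)=\sum_{i=1}^m\mu_i\langle\theta,z_i\rangle^p\quad\text{on }C,
\]
for some real numbers $\mu_i$ of arbitrary signs. A point of $C\cap\{g=1\}$ maximises $g$ on the unit sphere of $H$. Lagrange's condition and Euler's identity give
\begin{equation}\label{eq:fixed}
\theta=\sum_{i=1}^m\mu_i\,\langle\theta,z_i\rangle^q\,z_i .
\end{equation}
For $p=1$ the right-hand side is constant, so there is at most one solution. This is the known case.

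\paragraph{The solutions are isolated:}
If $\theta(t)$ is a curve of solutions and $\ell_i(t)=\langle\theta(t),z_i\rangle$, then \eqref{eq:fixed} yields
\begin{equation}\label{eq:gram}
\langle\theta(t),\theta(t')\rangle=\sum_{i=1}^m\mu_i\,\ell_i(t)^q\,\ell_i(t').
\end{equation}
The left-hand side is symmetric in $t$ and $t'$, while for $q\ne1$ the nonconstant terms on the right are not. Section \ref{sec:example} shows that their asymmetries can cancel when $q>1$ is rational. The main step of the proof is that they cannot cancel when $q$ is irrational.

\begin{prop}\label{prop:kernel}
Let $q>0$ be irrational. Let $\ell_1,\dots,\ell_m$ be positive, nonconstant, pairwise non-proportional real-analytic functions on an open interval $I$. If $\sum_i\mu_i\ell_i(t)^q\ell_i(t')$ is symmetric in $t,t'\in I$, then all the real coefficients $\mu_i$ vanish.
\end{prop}

\begin{lemma}\label{lem:isolated}
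If $0<q<1$, or if $q>0$ is irrational, then every solution of \eqref{eq:fixed} in $C$ is isolated. This holds for arbitrary vectors $z_i$ and coefficients $\mu_i$.
\end{lemma}

\begin{proof}
Suppose first that $q=k/s$ with integers $0<k<s$. The numbers $u_i=\langle\theta,z_i\rangle^{1/s}$ determine the solution $\theta$ and satisfy $u_i^s=\sum_j\mu_j\langle z_i,z_j\rangle u_j^k$. Every complex solution of this polynomial system obeys $\|u\|_\infty^s\le\mathrm{const}\cdot\|u\|_\infty^k$. The solutions thus form a bounded algebraic subset of $\C^m$, and such a set is finite.

Now let $q$ be irrational. The solutions form a real-analytic subset of $C$, which has a locally finite stratification into analytic manifolds \cite{BM88}. If some solution is not isolated, there is therefore a nonconstant analytic arc $\theta(t)$ of solutions. In \eqref{eq:gram}, merge the terms whose $\ell_i$ are proportional, and collect those with constant $\ell_i$ into a single constant. The remaining sum is symmetric, so it vanishes by Proposition \ref{prop:kernel}. Hence $\langle\theta(t),\theta(t')\rangle$ is constant on $I\times I$. This gives $\|\theta(t)-\theta(t')\|^2=0$, a contradiction.
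\end{proof}

\paragraph{Counting the maximisers:}
Isolated maximisers could still accumulate at the boundary of a face. A fewnomial bound excludes this.

\begin{lemma}\label{lem:count}
Let $p>1$ and $p\ne2$. If every point of $C\cap\{g=1\}$ is isolated, then this set has at most $2^{n(2n-1)}(n+1)^{2n}$ elements.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We may assume that \eqref{eq:P} is feasible. Take the certificate $g$ of Lemma \ref{lem:dual}(b). For $p=1$, each face contains at most one point of $\{g=1\}$. For $p>1$, Lemmas \ref{lem:isolated} and \ref{lem:count} bound the number of such points. Apply the same argument to $-g$ and sum over the faces.
\end{proof}

Theorems \ref{thm:example} and \ref{thm:finite} together give the classification.

\begin{cor}\label{cor:main}
A nonzero positively homogeneous activation of degree $p\ge1$ is sparsifying if and only if $p<2$ or $p$ is irrational.
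\end{cor}

\paragraph{The penalised problem:}
The dividing line is the same at every regularisation strength.

\begin{cor}\label{cor:pen}
Fix $\lambda>0$. Theorem \ref{thm:finite} holds for \eqref{eq:pen}. The measures constructed in Theorem \ref{thm:example} solve \eqref{eq:pen} once every label is increased by $\frac\lambda2\gamma_0^{-p/2}$.
\end{cor}

\paragraph{How large must a counterexample be?}
The datasets of Theorem \ref{thm:example} grow with the numerator of $p$. Some growth is unavoidable, even when $p$ stays bounded and the dimension is unrestricted.

\begin{cor}\label{cor:ominimal}
For each $n$, only finitely many degrees $p\ge1$ admit a dataset of size $n$ on which \eqref{eq:P} has a solution with infinite support.
\end{cor}

For odd integers $p\geq3$, the dimension $d=2$ in Theorem \ref{thm:example} is the least possible.

\begin{cor}\label{cor:oned}
If $d=1$ and $p\geq 1$ is not an even integer, then all solutions of \eqref{eq:P} have finite support.
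\end{cor}

\paragraph{Other regularisation weights:}
For the ReLU, \cite{dDB20} allows any effectively strictly convex weight $w$ in place of the Euclidean norm. That generality is lost for every $p>1$. Suppose the $\tilde x_i$ span $\R^{d+1}$, and take the strictly convex norm $w(\theta)=(\sum_i|\langle\theta,\tilde x_i\rangle|^p)^{1/p}$. Then $\int w^p\,d|\nu|\ge\sum_if_\nu(x_i)$, with equality for every nonnegative measure on the open cell where all datapoints are active. All these measures are optimal for the labels they produce.

\section{Conclusions}

Among homogeneous activations of degree $p\ge1$, the finite-support theorem of \cite{dDB20} fails exactly at the rational degrees $p\ge2$. Piecewise linearity is therefore not needed for it. At the exceptional degrees, however, overparametrisation keeps producing new minimisers: on a fixed dataset, every sufficiently large width is fully used by some optimal network.

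Several questions remain. We do not claim that the bound $2^{O(n^2)}$ is sharp, and we do not know whether it can be made polynomial in $n$ for fixed $d$, as it is for the ReLU. Our counterexamples tolerate perturbations of the labels, but their inputs are special and their dimension grows with the denominator of $p$. It would be interesting to know which non-integer degrees still fail for generic inputs, or in a fixed dimension. We have not treated the non-Lipschitz range $p<1$.

\begin{thebibliography}{WLP22}

\bibitem[AEH20]{AEH20}
Carlos Am\'endola, Alexander Engstr\"om, and Christian Haase.
\newblock Maximum number of modes of Gaussian mixtures.
\newblock {\em Information and Inference}, 9(3), 2020. arXiv:1702.05066.

\bibitem[AR26]{AR26}
Carlos Am\'endola and Jose Israel Rodriguez.
\newblock A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite.
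\newblock {\em arXiv:2608.28558}, 2026.

\bibitem[Ax71]{Ax71}
James Ax.
\newblock On Schanuel's conjectures.
\newblock {\em Annals of Mathematics}, 93(2):252--268, 1971.

\bibitem[Bac17]{Bac17}
Francis Bach.
\newblock Breaking the curse of dimensionality with convex neural networks.
\newblock {\em Journal of Machine Learning Research}, 18(1):629--681, 2017.

\bibitem[BM88]{BM88}
Edward Bierstone and Pierre Milman.
\newblock Semianalytic and subanalytic sets.
\newblock {\em Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.

\bibitem[DBC26]{DBC26}
Leonardo Del Grande, Christoph Brune, and Marcello Carioni.
\newblock A dual certificate approach to sparsity in infinite-width shallow neural networks.
\newblock {\em arXiv:2603.17785}, 2026.

\bibitem[dDB20]{dDB20}
Jaume de Dios and Joan Bruna.
\newblock On sparsity in overparametrised shallow ReLU networks.
\newblock {\em arXiv:2006.10225}, 2020.

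\bibitem[Gal23]{Gal23}
Francesco Gallinaro.
\newblock Exponential sums equations and tropical geometry.
\newblock {\em Selecta Mathematica}, 29, 2023.

\bibitem[Kho91]{Kho91}
Askold Khovanskii.
\newblock {\em Fewnomials}.
\newblock American Mathematical Society, 1991.

\bibitem[LJM26]{LJM26}
Shuang Liang, Tom Jacobs, and Guido Mont\'ufar.
\newblock Implicit bias of SGD in multivariate ReLU networks: effective width collapse.
\newblock {\em arXiv:2607.03613}, 2026.

\bibitem[MP23]{MP23}
Aaron Mishkin and Mert Pilanci.
\newblock Optimal sets and solution paths of ReLU networks.
\newblock In {\em ICML}, 2023. arXiv:2306.00119.

\bibitem[MS15]{MS15}
Diane Maclagan and Bernd Sturmfels.
\newblock {\em Introduction to Tropical Geometry}.
\newblock American Mathematical Society, 2015.

\bibitem[Oku26]{Oku26}
Akifumi Okuno.
\newblock Unconditional finiteness of the number of critical points of Gaussian mixture densities.
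\newblock {\em arXiv:2608.30334}, 2026.

\bibitem[PN21]{PN21}
Rahul Parhi and Robert Nowak.
\newblock Banach space representer theorems for neural networks and ridge splines.
\newblock {\em Journal of Machine Learning Research}, 22, 2021.

\bibitem[Ros76]{Ros76}
Maxwell Rosenlicht.
\newblock On Liouville's theory of elementary functions.
\newblock {\em Pacific Journal of Mathematics}, 65(2):485--492, 1976.

\bibitem[ST08]{ST08}
Bernd Sturmfels and Jenia Tevelev.
\newblock Elimination theory for tropical varieties.
\newblock {\em Mathematical Research Letters}, 15(3):543--562, 2008.

\bibitem[Wei80]{Wei80}
Fred Weissler.
\newblock Logarithmic Sobolev inequalities and hypercontractive estimates on the circle.
\newblock {\em Journal of Functional Analysis}, 37(2):218--234, 1980.

\bibitem[Wil96]{Wil96}
Alex Wilkie.
\newblock Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function.
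\newblock {\em Journal of the American Mathematical Society}, 9(4):1051--1094, 1996.

\bibitem[WLP22]{WLP22}
Yifei Wang, Jonathan Lacotte, and Mert Pilanci.
\newblock The hidden convex optimization landscape of two-layer ReLU neural networks: an exact characterization of the optimal solutions.
\newblock In {\em ICLR}, 2022. arXiv:2006.05900.

\bibitem[Yao26]{Yao26}
Gan Yao.
\newblock A complete solution of optimal hypercontractivity and log-Sobolev inequalities on cyclic groups $\Z_n$ for $n\ge4$.
\newblock {\em arXiv:2605.30867}, 2026.

\end{thebibliography}

\appendix

\section{Additional Proofs}\label{app}

\paragraph{Proof of Lemma \ref{lem:dual}}
\begin{proof}
For any certificate $g$ and any measure $\nu$,
\begin{equation}\label{eq:weak}
\sum_i\xi_if_\nu(x_i)=\int g\,d\nu\le\|\nu\|_{\TV}.
\end{equation}
Equality holds for the measures in (a), so they are optimal.

For (b), the optimal value of \eqref{eq:P} is a norm on the subspace of feasible label vectors. By Hahn--Banach there is a linear functional $\xi$ of dual norm at most one such that $\langle \xi,y\rangle$ is the norm of $y$. The labels produced by a unit point mass have norm at most one, so $\xi$ defines a certificate $g$. Every solution gives equality in \eqref{eq:weak}. Since $g$ is continuous, its support lies in $\{|g|=1\}$.
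\end{proof}

\paragraph{Proof of Lemma \ref{lem:critical}}
\begin{proof}
Write $u=u_{\delta,\phi}$, $h=u^s$ and $\rho=\delta^2$. Then $h^p=u^r$ and $h^q=u^k$. For $\eta\in\T_s$, both $u^r$ and $u^k\eta$ lie in $\T_r$. By \eqref{eq:quad}, the derivative of $\|\cdot\|_p^2$ at $h$ in the direction $\eta$ is
\[
2(\E_nu^r)^{2/p-1}\,\E_n[u^k\eta]
=2P_{r,0}(\rho)^{2/p-1}\sum_{|j|\le s}\widehat{u^k}(j)\overline{\hat\eta(j)}
=2\sum_{|j|\le s}\gamma_{|j|}(\rho)\,\hat h(j)\overline{\hat\eta(j)}.
\]
This is also the derivative of the quadratic part of $J_\rho$, so $DJ_\rho(h)=0$. As $J_\rho$ is homogeneous of degree two, Euler's identity gives $J_\rho(h)=0$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:hyper}}
\begin{proof}
We use the following case of the main theorem of \cite{Yao26}. Let $n\ge4$ and $p\geq2$, and give $\Z_n$ the uniform probability measure. Then the Fourier multiplier $e^{-\tau\min(j,n-j)}$, $0\le j<n$, is a contraction from $L^2$ to $L^p$ for $\tau=\frac12\log(p-1)$. For $n=2r+1$ this reads
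\begin{equation}\label{eq:hyper}
\|h\|_p^2\le\sum_{|j|\le r}q^{|j|}|\hat h(j)|^2\qquad\text{for all }h\in\T_r .
\end{equation}
Since $k>s$, the weight $\gamma_j(0)=\prod_{i=0}^{j-1}\frac{k-i}{s-i}$ equals $q^j$ for $j=0,1$ and exceeds it for $2\le j\le s$. Thus $J_0\ge0$.

Suppose $J_0(h)=0$ and $\|h\|_p=1$. Then $h=b+a\cos(t-\phi)$ for some $a,b,\phi$, and $h$ gives equality in \eqref{eq:hyper}. The difference of the two sides of \eqref{eq:hyper} therefore has zero differential at $h$ on $\T_r\cong\R^n$. This means that
\[
|h|^{q-1}h=b+qa\cos(t-\phi)=qh-(q-1)b\qquad\text{at every node}.
\]
The function $z\mapsto|z|^{q-1}z-qz$ has two critical points, so it takes each value at most three times. Hence $h$ takes at most three values on the nodes. If $a\ne0$, it takes each of them at most twice, which forces $n\le6$. But $p>2$ gives $r\ge3$ and $n\ge7$. So $h$ is constant.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:global}}
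\begin{proof}
If $p=2$, then every $\gamma_j$ equals one, and $J_\rho\equiv0$ by \eqref{eq:quad}. Let $p>2$. We will find a neighbourhood of the constant function $1$, independent of $\rho$, on which $J_\rho\ge0$ for all small $\rho$. This suffices. Indeed, $J_\rho$ is even and homogeneous, so it is then nonnegative on a fixed open double cone around the constants. On the part of the unit sphere of $\T_s$ outside that cone, $J_0$ has a positive minimum by Lemma \ref{lem:hyper}, and $J_\rho\to J_0$ uniformly.

By the inverse function theorem, every $h\in\T_s$ near $1$ can be written as
\[
h=\tau\,(u_{\delta,\phi}^s+\eta),\qquad \eta\in\T_s,\quad\hat\eta(0)=\hat\eta(\pm1)=0,
\]
with $\tau$ near $1$ and with $\delta,\eta$ small. The coordinates here are $(\tau,\delta\cos\phi,\delta\sin\phi,\eta)$. By homogeneity we take $\tau=1$, and we write $u=u_{\delta,\phi}$. Below, $c_1,c_2,c_3$ are positive constants depending only on $r$ and $s$.

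\emph{The value at $\eta=0$.} By \eqref{eq:quad}, $J_\rho(u^s)=\psi(\rho,\delta^2)$, where
\[
\psi(\rho,\zeta)=\sum_{|j|\le s}\gamma_{|j|}(\rho)\Big(\frac\zeta4\Big)^{|j|}P_{s,|j|}(\zeta)^2-P_{r,0}(\zeta)^{2/p}
\]
is analytic near $(0,0)$. Lemma \ref{lem:critical} gives $\psi(\rho,\rho)=\partial_\zeta\psi(\rho,\rho)=0$ for small $\rho>0$. Differentiating the second identity and letting $\rho\to0$, we get
\[
\partial_\zeta^2\psi(0,0)=-\partial_\rho\partial_\zeta\psi(0,0)=-2\gamma_0'(0)P_{s,0}'(0)-\frac{s^2}2\gamma_1'(0).
\]
We have $2/p-1=-(k-s)/r$ and
\[
P_{m,0}(\rho)=1+\tfrac{m(m-1)}4\rho+O(\rho^2),\qquad
P_{m,1}(\rho)=m\Big(1+\tfrac{(m-1)(m-2)}8\rho\Big)+O(\rho^2).
\]
Substituting in \eqref{eq:J} and using $k+s=r$ gives
\begin{align*}
\gamma_0'(0)&=-\frac{(k-s)(r-1)}4+\frac{(k-s)(r-1)}4=0,\\
\frac{\gamma_1'(0)}q&=-\frac{(k-s)(r-1)}4+\frac{(k-s)(r-3)}8=-\frac{(k-s)(r+1)}8 .
\end{align*}
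Thus $\partial_\zeta^2\psi(0,0)=sk(k-s)(r+1)/16>0$. Taylor's theorem in $\zeta$ around $\zeta=\rho$ now yields
\begin{equation}\label{eq:e1}
J_\rho(u^s)\ge c_1(\rho-\delta^2)^2\qquad\text{for all small }\rho,\delta.
\end{equation}

\emph{The first derivative in $\eta$.} Since $DJ_{\delta^2}(u^s)=0$, and since $\widehat{u^s}(j)=O(\delta^2)$ for $|j|\ge2$,
\begin{equation}\label{eq:e2}
|DJ_\rho(u^s)\eta|=2\,\Big|\sum_{2\le|j|\le s}\big(\gamma_{|j|}(\rho)-\gamma_{|j|}(\delta^2)\big)\widehat{u^s}(j)\overline{\hat\eta(j)}\Big|
\le c_2\,\delta^2\,|\rho-\delta^2|\,\|\eta\|_2 .
\end{equation}

\emph{The second derivative in $\eta$.} For $\eta$ of mean zero, $\|1+\eta\|_p^2=1+q\|\eta\|_2^2+O(\|\eta\|_2^3)$. Hence
\[
\tfrac12D^2J_0(1)[\eta,\eta]=\sum_{2\le|j|\le s}(\gamma_{|j|}(0)-q)\,|\hat\eta(j)|^2 ,
\]
which is positive definite in $\eta$. By continuity, $\frac12D^2J_\rho(h)[\eta,\eta]\ge c_3\|\eta\|_2^2$ for all $(\rho,h)$ near $(0,1)$.

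Combining this with \eqref{eq:e1} and \eqref{eq:e2} through Taylor's theorem, we obtain
\[
J_\rho(u^s+\eta)\ge c_1(\rho-\delta^2)^2-c_2\,\delta^2|\rho-\delta^2|\,\|\eta\|_2+c_3\|\eta\|_2^2 .
\]
The right-hand side is nonnegative as soon as $c_2^2\delta^4\le4c_1c_3$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:example}(iii)}
\begin{proof}
In a finite network, group the nonconstant neurons by the hyperplane $\{\ell=0\}\subset\R^d$ on which they switch on. Each group has the form $c(\ell)_+^p+c'(-\ell)_+^p$, so it is either a polynomial or non-analytic at every point of its hyperplane. Consequently the set where the network is not analytic is a finite union of hyperplanes, and the network is a polynomial if that set is empty.

Let $R_\phi$ rotate the $j$-th coordinate plane of $\R^{2s}$ by the angle $j\phi$. For constant $\chi$, the function $f=f_{\nu_\chi}$ is invariant under every $R_\phi$. Suppose that $f$ is a finite network. The connected group $\{R_\phi\}$ permutes its finitely many singular hyperplanes, so it fixes each of them together with its normal vectors. The group fixes no nonzero vector, so there are no such hyperplanes and $f$ is a polynomial.

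On the first coordinate axis, $f(\tau e_1)=c\int_0^{2\pi}(b+a\tau\cos\phi)_+^p\,d\phi$ with $a,b,c>0$. This grows like $|\tau|^p$, so $p$ must be an integer. But then $f(\tau e_1)$ agrees with the polynomial $c\int_0^{2\pi}(b+a\tau\cos\phi)^p\,d\phi$ for $|\tau|\le b/a$ and differs from it for $|\tau|>b/a$. This is a contradiction.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:kernel}}
We first state the results that the proof cites. Let $W\subset(\C^*)^M$ be an irreducible variety of dimension $N$. Its \emph{tropicalisation} $\Trop W$ is the set of $v\in\R^M$ with the following property: for every nonzero Laurent polynomial $\sum_ec_ew^e$ vanishing on $W$, the minimum of $\langle e,v\rangle$ over the exponents with $c_e\neq0$ is attained at least twice.

\begin{enumerate}
\item[(F1)] $\Trop W$ is the support of a finite rational polyhedral fan whose maximal cones all have dimension $N$. Also $\Trop(W\times W)=\Trop W\times\Trop W$. Tropicalisation commutes with monomial maps, so a monomial $w^e$ is constant on $W$ if and only if $e$ is orthogonal to $\Trop W$ \cite[Chapter 3]{MS15}.

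\item[(F2)] Each maximal cone $\Delta$ has a positive integer multiplicity $m_\Delta$. Let the columns of $B_\Delta$ be a basis of the lattice $\Z^M\cap\operatorname{span}\Delta$. Suppose that $A\in\Z^{N\times M}$ and that the monomial map $\varphi_A:W\to(\C^*)^N$, whose exponents are the rows of $A$, is dominant. Then for all $z\in\R^N$ outside a finite union of hyperplanes,
\[
\deg\varphi_A=\sum_{\Delta\,:\,z\in A\Delta}m_\Delta\,|\det(AB_\Delta)| .
\]
This is the multiplicity formula of \cite[Theorem 1.1]{ST08} when the image is dense in the torus.

\item[(F3)] Let $F\supset\C$ be a field and $\Omega_{F/\C}$ its space of K\"ahler differentials. If $\kappa_j\in\C$ are linearly independent over $\Q$, $f_j\in F^*$, and $\sum_j\kappa_j\,df_j/f_j=0$ in $\Omega_{F/\C}$, then every $f_j$ lies in $\C$ \cite[Proposition 4]{Ros76}.
\end{enumerate}

The idea is to find a direction at infinity, in the Zariski closure of the arc $(\ell_i,\ell_i^q)_i$, along which a single term of the symmetry relation dominates all the others.

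\begin{proof}
Discard the terms with $\mu_i=0$ and suppose that $m\ge1$ terms remain. Put $w_i=\ell_i$ and $w_{m+i}=\ell_i^q$. Let $K$ be the fraction field of the ring of complex-valued analytic functions on $I$, and let $F=\C(w_1,\dots,w_{2m})\subset K$. The Zariski closure $W\subset(\C^*)^{2m}$ of the arc $w(t)$ is irreducible, with function field $F$. Its dimension $N$ equals $\dim_F\Omega_{F/\C}$. Define
\[
\omega_i=\frac{dw_{m+i}}{w_{m+i}}-q\,\frac{dw_i}{w_i}\in\Omega_{F/\C},
\qquad
\pi_i(v)=v_{m+i}-qv_i\quad(v\in\R^{2m}).
\]
Renumber so that $\omega_1,\dots,\omega_{N_0}$ is a maximal $F$-linearly independent subfamily. The $F$-linear map $\Omega_{F/\C}\to K$ given by $df\mapsto f'$ kills every $\omega_i$ but not $dw_1$. Hence $N_0<N$.

\medskip\noindent\emph{Step 1: on $\Trop W$, each $\pi_j$ is a fixed linear combination of $\pi_1,\dots,\pi_{N_0}$.}
Write $\omega_j=\sum_{i\le N_0}c_{ji}\omega_i$ with $c_{ji}\in F$. The coefficients are constant, by the following argument of Ax \cite{Ax71}. In characteristic zero, $K\otimes_F\Omega_{F/\C}$ embeds in $\Omega_{K/\C}$, so $\omega_1,\dots,\omega_{N_0}$ remain independent over $K$. The Lie derivative $L(f\,dh)=f'\,dh+f\,d(h')$ on $\Omega_{K/\C}$ satisfies $L(dh/h)=d(h'/h)$. Thus $L\omega_i=0$ for all $i$. Applying $L$ to the relation gives $\sum_ic_{ji}'\omega_i=0$, so $c_{ji}\in\C$.

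The relation therefore has the form $\sum_l a_l\,dw_l/w_l=0$ with $a\in\C^{2m}$. Write $a=\sum_h\kappa_he_h$, with integer vectors $e_h$ and with scalars $\kappa_h$ that are linearly independent over $\Q$. By (F3) each monomial $w^{e_h}$ is constant, so by (F1) each $e_h$ is orthogonal to $\Trop W$. Hence $\sum_la_lv_l=0$ on $\Trop W$, that is,
\begin{equation}\label{eq:piRel}
\pi_j=\sum_{i\le N_0}c_{ji}\pi_i\qquad\text{on }\Trop W .
\end{equation}

The forms $\omega_i$ and $dw_i/w_i$, for $i\le m$, together span $\Omega_{F/\C}$. Complete $\omega_1,\dots,\omega_{N_0}$ to a basis using the forms $dw_i/w_i$ with $i$ in a set $S\subset\{1,\dots,m\}$. This set is nonempty because $N_0<N$. Let $A$ be the real $N\times2m$ matrix
\[
Av=\big(\pi_1(v),\dots,\pi_{N_0}(v),(v_i)_{i\in S}\big).
\]
Call a maximal cone $\Delta$ of $\Trop W$ \emph{regular} if $\det(AB_\Delta)\ne0$.

\medskip\noindent\emph{Step 2: if $i\ne j$, then $\pi_i$ and $\pi_j$ do not coincide on any regular cone.}
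The ratio $\ell_i/\ell_j$ is nonconstant. By (F1) there is a point $v\in\Trop W$ with $v_i\ne v_j$, and we may take $v$ rational because the cones are rational. Since $q$ is irrational,
\[
\pi_i(v)-\pi_j(v)=(v_{m+i}-v_{m+j})-q(v_i-v_j)\ne0 .
\]
So the combination of $\pi_1,\dots,\pi_{N_0}$ that represents $\pi_i-\pi_j$ through \eqref{eq:piRel} is nontrivial. On a regular cone these $N_0$ real forms are linearly independent, so the combination does not vanish identically there.

\medskip\noindent\emph{Step 3: the images under $A$ of the regular cones cover $\R^N$.}
For a large integer $T$, let $A_T$ be obtained by rounding the entries of $TA$ to integers. We first show that $\varphi_{A_T}$ is dominant and that
\begin{equation}\label{eq:deg}
\deg\varphi_{A_T}\ge cT^N
\end{equation}
for some $c>0$ independent of $T$.

The entries of $A\,d\log w$ form a basis of $\Omega_{F/\C}$. So, at a general smooth point $w^0\in W$, the map $G(w)=A\log(w/w^0)$ is a biholomorphism from a small neighbourhood of $w^0$ in $W$ onto a ball $B(0,4\varepsilon)\subset\C^N$. Here the quotient and the logarithm are taken coordinatewise. The maps $G_T(w)=T^{-1}A_T\log(w/w^0)$ converge to $G$ uniformly on this neighbourhood. Once $|G_T-G|<\varepsilon$, Brouwer's fixed point theorem shows that the image of $G_T$ contains $B(0,2\varepsilon)$. Moreover,
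\[
\varphi_{A_T}(w)=\varphi_{A_T}(w^0)\exp(TG_T(w)).
\]
Fix $\zeta\in B(0,\varepsilon)$. For each $j\in\Z^N$ with $2\pi|j|<\varepsilon T$, choose $w$ with $G_T(w)=\zeta+2\pi\mathrm ij/T$. These points are distinct, and $\varphi_{A_T}$ sends all of them to $\varphi_{A_T}(w^0)\exp(T\zeta)$. Thus every point of a nonempty Euclidean open set has at least $cT^N$ preimages. This proves dominance and \eqref{eq:deg}.

Next, $\det(A_TB_\Delta)=T^N\det(AB_\Delta)+O(T^{N-1})$. The cones that are not regular therefore contribute only $O(T^{N-1})$ to the sum in (F2), uniformly in $z$. By \eqref{eq:deg}, for large $T$ the sets $A_T\Delta$ with $\Delta$ regular cover a dense subset of $\R^N$. They are closed and finite in number, so they cover $\R^N$.

Given $z\in\R^N$, some regular $\Delta$ thus has $z\in A_T\Delta$ for infinitely many $T$. Along these $T$, the points $B_\Delta(T^{-1}A_TB_\Delta)^{-1}z$ lie in $\Delta$ and converge to $B_\Delta(AB_\Delta)^{-1}z$. The limit lies in $\Delta$ and is mapped to $z$ by $A$.

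\medskip\noindent\emph{Step 4: the contradiction.}
Apply Step 3 to the vector whose first $N_0$ entries are $0$ and whose other entries are $-1$. With \eqref{eq:piRel}, this gives a regular cone $\Delta$ and a point $v^*\in\Delta$ such that
\[
v^*_{m+i}=qv^*_i\quad\text{for all }i\le m,\qquad\min_{i\le m}v_i^*<0 .
\]
By the symmetry hypothesis, the polynomial $\sum_i\mu_i(w_{m+i}w_i'-w_iw_{m+i}')$, in two sets of variables $w$ and $w'$, vanishes on the product of the arc with itself. It therefore vanishes on $W\times W$. Its $2m$ monomials are distinct. By (F1), at every $(v,v')\in\Delta\times\Delta$ the minimum of the $2m$ linear forms
\[
\Lambda_i=v_{m+i}+v_i',\qquad\widetilde\Lambda_i=v_i+v_{m+i}'\qquad(i=1,\dots,m)
\]
is attained at least twice.

Choose a point of $\Delta\times\Delta$ very close to $(v^*,v^*)$ at which two of these forms agree only if they agree on all of $\Delta\times\Delta$. Such points are dense. Take two forms that are minimal there, and let $i$ and $j$ be their indices. These forms coincide on $\Delta\times\Delta$, and by continuity they are also minimal at $(v^*,v^*)$. At that point both forms of index $l$ equal $(1+q)v_l^*$, so $v_i^*=v_j^*<0$.

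If the two forms are $\Lambda_i,\Lambda_j$ or $\widetilde\Lambda_i,\widetilde\Lambda_j$, then $i\ne j$, while $v_i=v_j$ and $v_{m+i}=v_{m+j}$ on $\Delta$. So $\pi_i=\pi_j$ on $\Delta$, contrary to Step 2. If they are $\Lambda_i$ and $\widetilde\Lambda_j$, then $v_{m+i}=v_j$ on $\Delta$. At $v^*$ this gives $qv_i^*=v_i^*\ne0$, so $q=1$, which is again a contradiction.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:count}}
\begin{proof}
We use Khovanskii's bound \cite{Kho91}. Consider $m$ equations in $m$ positive unknowns, each a real linear combination of the same $M$ monomials with real exponents. Such a system has at most $2^{M(M-1)/2}(m+1)^M$ solutions with invertible Jacobian.

Let $E$ be the span of the $z_i$. By \eqref{eq:fixed}, the set $C\cap\{g=1\}$ lies in the manifold $U=C\cap E\cap\Sp^d$. If $\dim E\le1$, then $U$ has at most one point, so assume $\dim E\geq2$. Choose any $R$ points of $C\cap\{g=1\}$. Being isolated, they are strict local maxima of $g$ on $U$.

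The map $\theta\mapsto(\langle\theta,z_i\rangle^p)_i$ embeds $U$ in $\R^m$. By Sard's theorem, $\bar g(\theta)=\sum_i\bar\mu_i\langle\theta,z_i\rangle^p$ is a Morse function on $U$ for almost every $\bar\mu\in\R^m$. For such a $\bar\mu$ close enough to $\mu$, the function $\bar g$ has $R$ distinct nondegenerate local maxima on $U$, all with positive values.

Let $\theta$ be one of them, let $\gamma=\bar g(\theta)$, and take derivatives in $E$. Then $\nabla\bar g(\theta)=p\gamma\theta$ and $\nabla^2\bar g(\theta)\theta=qp\gamma\theta$. Nondegeneracy means that $\nabla^2\bar g(\theta)-p\gamma\,\mathrm{Id}$ is negative definite on $\theta^\perp$. Put $\tau=\gamma^{1/(1-q)}$. By homogeneity, $\tau\theta$ is a zero of the map $\frac1p\nabla\bar g-\mathrm{Id}$, and the Jacobian there is
\[
(p\gamma)^{-1}\nabla^2\bar g(\theta)-\mathrm{Id}.
\]
This operator has eigenvalue $q-1\ne0$ on $\theta$ and is negative definite on $\theta^\perp$, so it is invertible.

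Let $Z:E\to\R^m$ be the injective map $\theta\mapsto(\langle\theta,z_i\rangle)_i$. The positive vector $\ell=Z(\tau\theta)$ solves
\begin{equation}\label{eq:few}
\sum_{j=1}^m\bar\mu_j\langle z_i,z_j\rangle\,\ell_j^q-\ell_i=0,\qquad i=1,\dots,m .
\end{equation}
With $D=\operatorname{diag}(q\bar\mu_j\ell_j^{q-1})$, the Jacobian above is $Z^\top DZ-\mathrm{Id}$, and the Jacobian of \eqref{eq:few} is $ZZ^\top D-\mathrm{Id}$. One is invertible exactly when the other is. Distinct unit vectors $\theta$ give distinct vectors $\ell$, so \eqref{eq:few} has at least $R$ nondegenerate positive solutions. Khovanskii's bound with $M=2m$ and $m\le n$ completes the proof.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:pen}}
\begin{proof}
By strict convexity of the square loss, all minimisers of \eqref{eq:pen} have the same fitted values. They all solve \eqref{eq:P} with these values as labels, so Theorem \ref{thm:finite} applies.

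For the second claim, use \eqref{eq:weak} with the certificate of Theorem \ref{thm:example}. It shows that the objective in \eqref{eq:pen} is at least
\[
\frac1n\sum_i\Big(|f_\nu(x_i)-y_i|^2+\lambda\gamma_0^{-p/2}f_\nu(x_i)\Big),
\]
with equality for nonnegative measures on $\Gamma$. This lower bound is smallest when $f_\nu(x_i)=y_i-\frac\lambda2\gamma_0^{-p/2}$ for all $i$.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:ominimal}}
\begin{proof}
Solutions of \eqref{eq:fixed} lie in the span of the $z_i$, which has dimension at most $n$, so we may regard the $z_i$ as vectors in $\R^n$. Let $B_n$ be the set of $q>0$ for which, for some $m\le n$, $z_1,\dots,z_m\in\R^n$ and $\mu\in\R^m$, equation \eqref{eq:fixed} has a non-isolated solution with all $\langle\theta,z_i\rangle>0$. This set is first-order definable in the real field with exponentiation. By Wilkie's o-minimality theorem \cite{Wil96}, it is a finite union of points and intervals. Lemma \ref{lem:isolated} gives $B_n\subset\Q$, so $B_n$ is finite. For $q\notin B_n\cup\{1\}$, the proof of Theorem \ref{thm:finite} applies to all datasets of size $n$.
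\end{proof}

\paragraph{Proof of Corollary \ref{cor:oned}}
\begin{proof}
The case $p=1$ is part of Theorem \ref{thm:finite}. For $p>1$, by Lemma \ref{lem:count} it suffices to show that all points of $C\cap\{g=1\}$ are isolated, for every certificate $g$ and every face $C$. If this fails, then $C$ is an open planar sector, and analyticity gives $\sum_i\mu_i\langle\theta,z_i\rangle^p=\|\theta\|^p$ on $C$. Restrict this identity to a segment $\theta=(\pm1,t)$ in $C$. The left-hand side extends holomorphically to the upper half-plane in $t$, since each $\langle\theta,z_i\rangle$ is a nonzero real affine function of $t$. The right-hand side $(1+t^2)^{p/2}$ has a branch point at $t=\mathrm i$ unless $p$ is an even integer.
\end{proof}

\end{document}
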